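# Moving Cuts in Noisy-Loop Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic circuit can gain from varying its variable partition even when the target has one fixed, homogeneous dependence graph. We determine this gain for noisy-loop laws on a large $L\times L$ grid. For weak channels of energy $\xi$, the smallest smooth decomposable nonnegative circuit with univariate leaves and fixed total-variation error has $\exp\{(1+o(1))\xi^4L/2\}$ nodes. This exponent charges each face on a diagonal its mutual information. If all products follow one partition tree, the exponent has order $\xi^2L$. For binary symmetric channels it is $(1+o(1))\xi^2L$, which charges each face its Wyner common information. Leaves on a fraction $\alpha$ of the coordinates multiply these sharp exponents by $\min\{1,\sqrt{2(1-\alpha)}\}$. The smaller circuits delete the interactions along a random path and compensate on nearby faces.

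## 1 Introduction

Split the four sensors on a square into two pairs. If the readings are weak binary signals, the two pair products have a small correlation $\theta$. The pairs share about $\theta^2/2$ nats of information, but a hidden variable that makes them independent must carry about $\theta$ nats (Wyner, 1975). A decomposable circuit for a whole grid has to split about $L$ squares. Which of the two prices does it pay?

Le (2026) introduced noisy-loop laws and proved that their circuits need $\exp(\Theta(L))$ nodes at fixed reliability $\kappa$. The lower exponent there has order $\kappa^8L$ and allows any decomposable circuit. The upper exponent is $L\log2$ and uses a single partition tree, or *vtree*. The gap between them contains both prices, since $\theta=\kappa^4$.

We show that the answer depends on whether the cut may move (Theorem 3). With one vtree, the optimal circuit pays the common information. With varying partitions, it pays only the mutual information. We find both leading constants in the weak-signal limit. Thus the power $\kappa^8$ in Le's lower bound is correct, and no fixed-vtree construction attains it. When the signal weakens as the grid grows, the same law can have quasipolynomial circuits and require exponential size on every vtree (Corollary 4).

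*Related work.* Structured decomposability is due to Pipatsrisawat and Darwiche (2008). De Colnet and Mengel (2021) and Zhao et al. (2026) separate it from decomposability for exact representation. Zhu et al. (2026, Corollary 8.3) prove a separation in total variation, with a larger gap than that of Corollary 4. Their targets contain selector variables that determine which coordinates interact. Our targets have no selectors: the circuit introduces the variation in partitions itself.

Subsampling a mixture at the cost of its information is Wyner's soft-covering argument; see also Austin (2018, Lemma 8.5). Our straight cuts use a discrete Hubbard–Stratonovich transformation, and Eldan (2018) gives general decompositions by such random tilts. Bakshi et al. (2024) express high-temperature Gibbs states as averages of products by sampling monomials, as Lemma 6 does classically. Lemma 7 is a randomized form of Migdal–Kadanoff bond moving (Kadanoff, 1976), with a correction that makes it exactly unbiased.

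The lower bounds refine the balanced decomposition of Martens and Medabalimi (2014) and the crossing faces of Le (2026). Lemma 10 is a variant of grid isoperimetry (Bollobás and Leader, 1991). Lemma 11 follows the spectral approach to the Gap-Hamming problem (Vidick, 2012; Sherstov, 2012).

## 2 Weak Noisy-Loop Laws and Their Two Circuit Costs

*Notation.* Let $E$ be the edge set of the $L\times L$ vertex grid, and put $d=|E|=2L(L-1)$. Densities are relative to the uniform law on $[0,1]^E$. The letter $C$ denotes a square face, viewed as a set of four edges. For quantities indexed by edges, a set subscript denotes a product, as in $h_F=\prod_{e\in F}h_e(u_e)$. The exceptions are the subvector $u_F$ and the marginal density $p_F$.

*The model.* Each edge has a measurable channel $h_e:[0,1]\to[-a,a]$ with $a<1$ and $\int h_e=0$. With independent fair vertex spins $S_v$, the noisy-loop law is
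$$
p(u)=\mathbb E\prod_{e=\{v,v'\}}\{1+S_vS_{v'}h_e(u_e)\}=\sum_{F\text{ even}}h_F . \tag{1}
$$
An edge set is even if all its vertex degrees are even. Put $\phi(u)=\operatorname{sign}(2u-1)$. We assume that every reliability $\eta_e=\int\phi h_e$ is at least $\kappa>0$. Let $\xi_-$ and $\xi_+$ be the least and greatest of the energies $\xi_e=\int h_e^2$. Then $\kappa^2\le\xi_-\le\xi_+\le a^2$.

A marginal of $p$ keeps the terms of (1) supported on the retained edges. In particular, readings on a forest are uniform. Readings on vertex-disjoint edge sets are independent. The marginal density on two faces is $1+O(a^4)$, so
$$
\mathbb E_ph_C=\xi_C,\qquad \mathbb E_ph_Ch_{C'}=\xi_C\mathbf 1\{C=C'\}+O(a^{12}). \tag{2}
$$

**Definition 1 (Circuits).** Fix $0\le\alpha<1$. A circuit is a directed acyclic graph of leaves, binary products and nonnegative weighted sums that computes a density on $[0,1]^E$. A leaf is a nonnegative measurable function with a declared nonempty scope of at most $\max\{1,\alpha d\}$ coordinates. The scope of an inner node is the union of its children's scopes. These are disjoint at products (decomposability) and equal at sums (smoothness). The circuit is *structured* if any two of its scopes are nested or disjoint, so that all lie on one vtree.

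For $0<\delta<1$, let $M^{\rm dec}$ be the least number of nodes in a circuit $q$ with $\operatorname{TV}(p,q)\le\delta$. Let $M^{\rm str}$ be the same minimum over structured circuits. The case $\alpha=0$ means univariate leaves.

**Definition 2 (Weak signals).** A sequence of laws (1) is a *weak-signal sequence* if $a\to0$, the ratio $a/\kappa$ stays bounded, and $a^8L\to\infty$.

The last condition makes the dependence along one diagonal detectable from a single sample.

**Theorem 3 (Two circuit costs).** *Fix $0\le\alpha<1$ and $0<\delta<1$, and put $\gamma_\alpha=\min\{1,\sqrt{2(1-\alpha)}\}$. Take a weak-signal sequence. If $\alpha=0$, assume also that $a^8L/\log^3L\to\infty$. Then*
$$
(1-o(1))\frac{\xi_-^4}{2}\le\frac{\log M^{\rm dec}}{\gamma_\alpha L}\le(1+o(1))\frac{\xi_+^4}{2}, \tag{3}
$$
$$
(1-o(1))\,\kappa^4\le\frac{\log M^{\rm str}}{\gamma_\alpha L}\le(1+o(1))\,\xi_+^2. \tag{4}
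$$

The two sides of (3) agree whenever the channels have a common energy, whatever their shapes. For the binary symmetric channel $h_e=a\phi$, both displays are sharp. With $\theta=a^4$ they read
$$
\log M^{\rm dec}\sim\gamma_\alpha L\,\frac{\theta^2}{2},\qquad \log M^{\rm str}\sim\gamma_\alpha L\,\theta .
$$
Leaves that see half of all readings therefore give no leading-order saving over univariate leaves.

**Corollary 4 (Fixed and vanishing signals).**

1. *Fix $0<\kappa\le a<1$ with $a\le K\kappa$. For all large $L$, we have $\log M^{\rm dec}\asymp\kappa^8L$ and $\log M^{\rm str}\asymp\kappa^4L$. The constants depend only on $K,\alpha,\delta$.*
2. *If $h_e=a\phi$, $a^8=(\log L)^4/L$ and $\alpha\le1/2$, then $\log M^{\rm dec}\sim\frac12\log^4L$ and $\log M^{\rm str}\sim\sqrt L\log^2L$.*

**Proof.** In Theorem 3, $a$ may vanish arbitrarily slowly. Hence there is $a_0>0$ such that (3) and (4) hold up to a factor two for each fixed $a\le a_0$ and all large $L$. For $a>a_0$ we have $\kappa>a_0/K$, and both claims follow from the $\exp(\Theta(L))$ bounds of Le (2026, Section 3.2), whose upper bound is structured. Item 2 is a substitution. ∎

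Appendix A proves the upper bounds of Theorem 3, and Appendix B proves the lower bounds.

## 3 The Cost of a Moving Cut

We construct a random function that factors across a network of cuts and has mean close to $p$. Averaging independent copies gives a circuit. Its size is governed by the relative fluctuation of the random function.

### 3.1 A Local Expansion of the Log Density

Place vertex $(i,j)$, $0\le i,j<L$, at the point $(x,y)=(i+j,i-j)$. Edge midpoints then have half-integer coordinates, and the grid lies in $\{|y|\le\min(x,L)\}$. An axis-parallel integer line passes through one face center per two units of length. It splits each such face into two pairs of edges.

We use power series in the variables $z_e=h_e(u_e)/a\in[-1,1]$, with norm
$$
\Big\|\sum_\nu c_\nu z^\nu\Big\|=\sum_\nu|c_\nu|4^{|\nu|},
$$
where $|\nu|$ is the total degree. This norm is submultiplicative and dominates the supremum norm. The *box* of a nonconstant term is the smallest axis-parallel rectangle containing the midpoints of its variables. A term *meets* a set if its box does. Put $\rho=\lceil\log L\rceil$.

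**Lemma 5 (Local expansion).** *Along a weak-signal sequence there are polynomials $\Psi$ of degree at most $\rho$ with $\sup|\log p-\Psi|\to0$. All terms have even degree at least four, and the quartic part is $\sum_Ch_C$. A term of degree $k$ has box sides at most $k/2-1$. The terms of degree $k$ that meet a given unit square have total norm $O(k^2(12a)^k)$.*

### 3.2 Removing Interactions without Bias

Fix $0<s<1$. A *multiplier* is a random function $Y(u)\ge0$ with $\mathbb EY(u)=1$ for every $u$. It has *cost* at most $\Lambda(u)$ if
$$
\mathbb EY(u)^{1+s}\le e^{s\Lambda(u)}.
$$
These expectations concern the construction, with $u$ fixed. By conditioning, nonrandom cost bounds add under products, even when each multiplier is chosen using the earlier outcomes.

A *state* is a function $\Pi e^P$, where $\Pi$ is a product of nonnegative univariate functions and $P$ is a series without constant term. A state factors across any curve that no term of $P$ meets.

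**Lemma 6 (Averaging and decoupling).**

1. *The mean $\bar Y$ of $N$ independent copies of a multiplier with cost at most $\Lambda$ satisfies $\mathbb E|\bar Y(u)-1|\le4(e^{\Lambda(u)}/N)^{s/(1+s)}$.*
2. *Let $P'$ be a series of finite norm without constant term. There is a multiplier $\Pi'e^{-P'}$ with cost at most $\|P'\|$, where $\Pi'$ is a random product of nonnegative univariate functions of the variables of $P'$.*

To *decouple* $P'$ is to apply this multiplier, which subtracts $P'$ from the exponent of a state. Its cost is linear in the interaction strength. The next operation has quadratic cost, provided that we may choose at random which interaction to remove.

**Lemma 7 (Bond moving).** *Let $m\ge2$, and let $H_1,\dots,H_{2m}$ be polynomials without constant term and with norm at most a sufficiently small $\omega$. Let $I(j)$ be the half, $\{1,\dots,m\}$ or $\{m+1,\dots,2m\}$, that contains $j$. For a uniform index $J$, put*
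$$
V_j=-H_j+\frac1{m-1}\sum_{i\in I(j)\setminus\{j\}}H_i,\qquad
Q_j=\frac1{2m}\sum_{i\notin I(j)}V_i^2,\qquad
R=\log\mathbb Ee^{V_J-Q_J}.
$$
*Then $\|R\|=O(\omega^3)$, and $Y=e^{V_J-Q_J-R}$ is a multiplier with cost at most*
$$
\frac{1+s}{2}\Big(\frac m{m-1}\Big)^2\frac1{2m}\sum_{j=1}^{2m}H_j(u)^2+O(\omega^3/s). \tag{5}
$$

We apply this with $H_j$ equal to the interaction across the $j$th of $2m$ parallel segments. The term $V_J$ deletes one interaction and strengthens others so that the mean change is zero. The second-order correction $Q_J$ is placed in the opposite half, where it cannot reconnect the chosen cut. Only the cubic remainder $R$ must then be decoupled at linear cost. A fixed cut cannot use this device, because a change of mean zero cannot delete the same interaction in every outcome.

### 3.3 Walls

Lemma 7 handles short segments. We now join them into long paths. Let $\ell\ge8\rho$ be an integer and consider the lattice $\ell\mathbb Z^2$. A *junction* is the closed square of half-side $\rho$ centered at a lattice point. For a constant $w$, the lattice edge from $(0,0)$ to $(0,\ell)$ has
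$$
\textit{strip }\ [-w,w]\times[\rho,\ell-\rho],\qquad \textit{zone }\ (-\rho,\rho)\times(\rho,\ell-\rho).
$$
Translation and exchange of the axes define these sets for the other lattice edges.

**Proposition 8 (Walls).** *For each $\epsilon>0$ there are $s$ and $w$ such that the following holds far enough along a weak-signal sequence. Suppose that the terms of a state that meet the strip are exactly the terms of $\Psi$ that meet the strip and miss both junctions. Then there is a multiplier whose product with the state is a new state in which no term meets a simple path in the strip from $(0,\rho)$ to $(0,\ell-\rho)$. It comes in two versions, with these cost bounds:*

| Wall | Path | For every $u$ | With $p$-probability $1-O(1/\ell)$ |
|---|---|---|---|
| Moving | random | $O(a^8\ell)$ | $(1+\epsilon)\xi_+^4\ell/4$ |
| Straight | $\{0\}\times[\rho,\ell-\rho]$ | $O(a^4\ell)$ | $(1+\epsilon)\xi_+^2\ell/2$ |

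*Only terms and univariate factors inside the zone change. The changed terms have box sides at most $\rho/2$, and those meeting any unit square have total norm $O(1)$. Implicit constants may depend on $\epsilon$.*

The circuit sweeps across a coarse lattice of walls and remembers the sampled outcomes on its frontier. The frontier has length about $2\gamma_\alpha L$, which gives the upper exponents in Theorem 3.

## 4 Triangular Witnesses and Lower Bounds

A sharp constant requires about $L$ crossing faces, so we cannot restrict to a vertex-disjoint subfamily as Le (2026) does. We use partitions into three parts and a weaker form of independence. Put $\bar\alpha=\max\{\alpha,1/2\}$.

**Lemma 9 (Three-way products).** *A circuit with $M$ nodes is a mixture of at most $M$ densities. Each is a product across a partition of $E$ into at most three parts of size at most $\bar\alpha d$. For a structured circuit, all these partitions coincide.*

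Regard the parts as colors. A *switch* $(C,i,v)$ consists of a face $C$, a color $i$, and a vertex $v$ at which exactly one of the two incident edges of $C$ has color $i$. A list of switches is *triangular* if the vertex of each switch lies on no earlier face. Its faces are then distinct.

**Lemma 10 (Triangular witnesses).** *If no color has more than $\bar\alpha d$ edges, there is a triangular list of length at least $\gamma_\alpha L-2$.*

The next lemma limits the correlation that a product law can place on these faces. A random vector $X$ has *proxy* $K$ if $\mathbb E_pe^{\langle t,X\rangle}\le e^{K|t|^2/2}$ for all $t$.

**Lemma 11 (Correlation under a product law).** *Let $X(u_A)$ and $X'(u_{E\setminus A})$ be vectors in $\mathbb R^k$ with proxy $4$. Let $r$ be a product density across $A\mid E\setminus A$. For $\Lambda\ge1$ and an integer $j_0\ge0$, there are an event $\mathcal N$ with $p(\mathcal N)\le2e^{-\Lambda}$ and an orthogonal projection $\mathsf P$ of rank at most $j_0$ such that*
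$$
\int_{\mathcal N^c}\langle X,(I-\mathsf P)X'\rangle^2\,r
=O\Big\{(\sqrt k+\Lambda)\Big(\sqrt k+\frac{\Lambda}{\sqrt{j_0+1}}\Big)\Big\},
$$
*with an absolute implicit constant.*

Under $p$, the total correlation on $k$ faces is about $\theta k$. By Lemma 11, a component of a circuit with $\log M\ll\theta k$ cannot reproduce it across its own partition, except on a set that $p$ rarely visits. If there is one partition, this failure distinguishes the circuit from $p$. If the partition varies, the failure can be hidden, because $p$ itself shows no correlation across a given partition with probability about $e^{-\theta^2k/2}$. Hiding it takes about $e^{\theta^2k/2}$ partitions.

## 5 Discussion

The dependence graph of a noisy-loop law is known and never changes. Even so, the best vtree loses a factor of order $\kappa^{-4}$ in the logarithm of the circuit size. The useful variation is local: the cuts in our circuits stay within a bounded distance of fixed lines.

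Theorem 3 is asymptotic, and its leading constants concern weak signals. For strong signals, Corollary 4 gives only orders. For nonbinary channels, the constant in (4) is not determined. For Le's ramp of width $1/4$, its two sides are about $0.586a^4$ and $0.694a^4$. The lower bounds assume smoothness and nonnegative parameters, and we do not address learning the circuits from data.

## Appendix A. Upper-Bound Proofs

Throughout this appendix, $\xi=\xi_+$. Recall that $\xi\asymp a^2$.

### A.1 Proof of Lemma 5

The Kac–Ward identity (Kac and Ward, 1952; Lis, 2016) states that, for arbitrary edge weights $t_e$,
$$
\Big(\sum_{F\text{ even}}t_F\Big)^2=\det(I-\mathsf T\operatorname{diag}(t)).
$$
Here $\mathsf T$ is indexed by the $2d$ directed edges. Its entries have modulus one for consecutive edges that do not reverse, and are zero otherwise. For $|t_e|\le a<1/3$, it follows that
$$
\log\sum_{F\text{ even}}t_F=-\frac12\sum_{k\ge1}\frac1k\operatorname{tr}(\mathsf T\operatorname{diag}(t))^k. \tag{6}
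$$
The $k$th trace sums over closed nonbacktracking walks of length $k$. At most $3^k$ start at each directed edge, and they exist only for even $k\ge4$.

Set $t_e=az_e$ and let $\Psi$ keep the degrees $k\le\rho$. The error is $O(d(3a)^\rho)=o(1)$, and (1) identifies the quartic part. Each step of a walk changes both coordinates by one. Its vertices therefore span at most $k/2$ in each coordinate, and its edge midpoints span at most $k/2-1$. A walk whose box meets a given unit square has $O(k^2)$ possible starting edges, which gives the norm bound. ∎

### A.2 Proofs of Lemmas 6 and 7

*Averaging.* For independent centered variables, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_i|^{1+s}\le2\sum\mathbb E|X_i|^{1+s}$. Also $\mathbb E|Y-1|^{1+s}\le\mathbb EY^{1+s}+1\le2e^{s\Lambda}$. Thus $\mathbb E|\bar Y-1|^{1+s}\le4(e^\Lambda/N)^s$, and Jensen's inequality gives item 1.

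*Decoupling.* Consider one term $cz^\nu$. Choose signs $\tau_e$ on its variables uniformly, subject to $\prod\tau_e=\operatorname{sign}c$. Put $W=\prod_e(1+\tau_ez_e^{\nu_e})$, with the product over these variables. Then $0\le W\le2^{|\nu|}$ and $|c|(\mathbb EW-1)=cz^\nu$.

Let $Y$ be $e^{-cz^\nu}$ times a product of a Poisson($|c|$) number of independent copies of $W$. The Poisson generating function gives
$$
\mathbb EY=1,\qquad \mathbb EY^2=\exp\{|c|\,\mathbb E(W-1)^2\}\le\exp\{|c|4^{|\nu|}\}.
$$
Treat all terms independently. Since $\sum|c|<\infty$, only finitely many copies are drawn almost surely. Hölder's inequality gives $\mathbb EY^{1+s}\le(\mathbb EY^2)^s$ for any multiplier, which proves item 2.

*Bond moving.* We have $\|V_j\|\le2\omega$ and $\|Q_j\|\le2\omega^2$. The definitions give the polynomial identities
$$
\mathbb EV_J=0,\qquad \mathbb EQ_J=\tfrac12\mathbb EV_J^2.
$$
Expanding the exponential in the submultiplicative norm, we obtain $\|\mathbb Ee^{V_J-Q_J}-1\|=O(\omega^3)$. Hence $R$ is a series without constant term and has norm $O(\omega^3)$. The same expansion gives
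$$
\log\mathbb EY^{1+s}=\tfrac12s(1+s)\,\mathbb EV_J^2+O(\omega^3).
$$
Finally, $V_j=-\frac m{m-1}(H_j-\bar H)$, where $\bar H$ is the mean over $I(j)$. Centering does not increase a sum of squares, so (5) follows. ∎

### A.3 Proof of Proposition 8

We choose $s$, then $m$, then a block length $n\ge2w$, where $w=8m+4$. These are constants, so we may assume $\rho\ge6n$. A term that meets the strip has box sides at most $\rho/2$ and misses both junctions. It therefore lies in the zone.

*Moving wall.* Put $B=\lfloor(\ell-2\rho)/n\rfloor$. Set $y_b=\rho+bn$ for $0\le b<B$, and $y_B=\ell-\rho$. There are three steps.

**Step 1: long terms.** Decouple every term of degree at least ten that meets the strip. By Lemma 5, this costs $O_m(a^{10}\ell)$. The remaining terms that meet the strip have box sides at most three. None can meet two parallel segments on lines at distance four or more.

**Step 2: rungs.** For each $0<b<B$, consider the horizontal candidates
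$$
[-w,w]\times\{y_b+4j\},\qquad 1\le j\le2m.
$$
Let $H_j$ be the sum of the terms meeting candidate $j$, so $\|H_j\|=O_m(a^4)$. Apply Lemma 7 and then decouple $-Q_J-R$. The exponent changes by $V_J$, at cost $O_{s,m}(a^8)$.

Each term meets at most one candidate over all $b$. Hence no term meets a chosen rung afterwards, and each coefficient has at most doubled. Let $y_b'$ be the chosen height, and put $y'_0=y_0$ and $y_B'=y_B$.

**Step 3: rails.** For each $1\le b\le B$, consider the vertical candidates
$$
\{4j\}\times[y'_{b-1},y'_b],\qquad 1\le j\le2m.
$$
Let $H_j$ be the sum of the current terms meeting candidate $j$. These terms miss the chosen rungs and the junctions, so they lie in $(0,w)\times(y'_{b-1},y_b')$. Apply Lemma 7 and then decouple only $-R$. The exponent changes by $V_J-Q_J$.

The change $V_J$ deletes all terms that meet the chosen rail. The variables of $Q_J$ come from the opposite half of the candidates. They lie strictly on one side of the chosen rail and strictly between the two rungs. Thus $Q_J$ creates no term that meets a chosen rail, a chosen rung or a junction.

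Join the chosen rails along the rungs and the two junction sides. This gives the required path. All changed terms have box sides at most $3n$, and their norm is $O_n(a^4)$ per block.

It remains to bound the cost of Step 3. Let $D_{b,j}$ be the sum of $h_C$ over faces centered in $\{4j\}\times(y_{b-1}+w,\,y_b-2)$. These faces meet no rung candidate, so their terms occur unchanged in $H_j$. The rest of $H_j$ consists of $O(m)$ quartic terms and terms of degree six or eight. For every choice of rungs,
$$
\|H_j-D_{b,j}\|=O(ma^4+na^6).
$$
Put $Z_b=(2m)^{-1}\sum_jD_{b,j}^2$. By (5) and the inequality $(x+y)^2\le(1+s)x^2+(1+1/s)y^2$, the three steps together cost at most
$$
\frac{(1+s)^2}{2}\Big(\frac m{m-1}\Big)^2\sum_bZ_b+O_{s,m}(a^8\ell/n)+O_{s,m,n}(a^{10}\ell). \tag{7}
$$
Since $0\le Z_b\le n^2a^8$, this is $O(a^8\ell)$ for every $u$.

The sum $D_{b,j}$ has at most $(y_b-y_{b-1})/2$ faces, so (2) gives $\sum_b\mathbb E_pZ_b\le\xi^4\ell/2+O_n(a^{12}\ell)$. The $Z_b$ depend on vertex-disjoint edge sets and are independent under $p$. By Chebyshev's inequality, $\sum_bZ_b\le(1+s)\xi^4\ell/2$ with probability $1-O(1/\ell)$. Choose $s$ small, then $m$ large, then $n$ large. For small $a$, (7) is at most $(1+\epsilon)\xi^4\ell/4$ on this event.

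*Straight wall.* Decouple the terms of degree at least six that meet the segment, at cost $O(a^6\ell)$. At most $\ell/2$ face terms still meet it. Write each as $h_C=AA'$, where $A$ and $A'$ are the products over its two left and two right edges.

For each such face, draw a fair sign $\sigma$ and apply the multiplier $e^{\sigma(A+A')}/\cosh(A+A')$. The exponent changes by
$$
\sigma A-\tfrac12A^2+\sigma A'-\tfrac12A'^2-AA'-R,\qquad \|R\|=O(a^8).
$$
This cancels $h_C$. After we decouple $-R$, no new term meets the segment. Expanding $\log\cosh$, the cost for this face is at most $\frac{1+s}2(A+A')^2+O_s(a^8)$.

These costs are $O(a^4)$, and $\mathbb E_p(A+A')^2\le2\xi^2+O(a^8)$. Costs of nonconsecutive faces are independent under $p$. Chebyshev's inequality completes the proof. ∎

### A.4 The Upper Bounds in Theorem 3

Fix $\epsilon>0$ and then a small $\beta>0$. Choose an integer $i_*$ with $\ell=8\rho\,2^{i_*}\in[\beta L,2\beta L)$. We first use moving walls.

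*The random dissection.* Start from the state $e^\Psi$. At level $i=0,\dots,i_*$, use the lattice of mesh $2^{-i}\ell$. First decouple the terms that meet each of its junctions. Then build a wall on each lattice edge that lies on no line of an earlier level. If a zone contains no edge midpoint, take the straight path and the multiplier one.

All zones, over all levels, are pairwise disjoint. Each also misses the junctions of its own and earlier levels. Therefore the hypothesis of Proposition 8 holds whenever a wall is built. At every stage, boxes have sides at most $\rho/2$, and the terms meeting a unit square have norm $O(1)$.

Continue the wall paths straight through the junctions of their level. Each lattice line becomes a curve that no term meets, either then or later. These curves partition $E$ into *cells*, one for each lattice square. The state is a product of cell factors with disjoint scopes.

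*Averaging at level zero.* At level zero there are $O(\beta^{-2})$ nontrivial multipliers, and they are independent. The scope and factor of a cell depend only on the outcomes at its four walls and four junctions. A junction costs $O(a^4\rho^2)$. This is $o(a^8L)$, because $a^4L\ge\sqrt L$ eventually.

Replace each nontrivial wall multiplier by the mean of
$$
N=\big\lceil\exp\{(1+2\epsilon)\xi^4\ell/4\}\big\rceil
$$
independent copies. For each junction use $N'=e^{o(a^8L)}$ copies, chosen so that $\log N'$ exceeds the junction cost by a quantity tending to infinity. Let $\tilde q=e^\Psi\prod\bar Y$ be the resulting function.

Independent multipliers satisfy
$$
\mathbb E\Big|\prod\bar Y-1\Big|\le\sum\mathbb E|\bar Y-1|, \tag{8}
$$
by telescoping. Each summand is at most two for every $u$. By Lemma 6 and Proposition 8, it tends to zero uniformly outside a set of $p$-probability $o(1)$. With Lemma 5, this gives $\mathbb E\int|\tilde q-p|\to0$.

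*The sweep.* The function $\tilde q$ averages a product of cell factors over one sample index for each wall and junction. Process the cells in columns of increasing $x$, and by increasing $y$ within a column. Call an index *active* if its wall or junction touches both a processed and an unprocessed cell.

For each assignment of the active indices, keep a node that computes the product of the processed cell factors, averaged over the indices touching only processed cells. A coordinate in a strip belongs to one of the two cells beside that wall, and every other coordinate belongs to a fixed cell. Hence the active indices determine the scope of this node.

To process a new cell, multiply by its factor and average over the indices that now touch only processed cells. These products are decomposable and these sums are smooth. Factors with empty scope are constants and are absorbed into sum weights.

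If $\alpha\le1/2$, process all cells. If $\alpha>1/2$, stop after the first column whose right side has $x\ge\gamma_\alpha L+\rho$. For an integer $t\le L-1$, exactly $t(t+1)$ edge midpoints have $x<t$. Thus at least $\gamma_\alpha^2L^2\ge(1-\alpha)d$ coordinates have been processed. For each active assignment, one leaf then computes the averaged product of all remaining factors.

At any time, at most one wall in each row of cells is active, together with one wall between rows. Since the grid lies in $\{|y|\le\min(x,L)\}$, at most $2\gamma_\alpha L/\ell+O(1)$ nontrivial walls are active. The logarithm of the node count is therefore at most
$$
\Big(\frac{2\gamma_\alpha L}{\ell}+O(1)\Big)\log N+o(a^8L)
=(1+2\epsilon)(\gamma_\alpha+O(\beta))\frac{\xi^4L}2+o(a^8L). \tag{9}
$$
A cell has at most $(\ell+2w)^2$ coordinates. If $\alpha>0$ and $\beta$ is small, every cell factor is an admissible leaf.

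*Univariate leaves.* Suppose $\alpha=0$. For each cell factor $F$ at level $i$, we construct a random circuit $\hat F$ with $\mathbb E\hat F=F$.

For $i<i_*$, restrict the operations of level $i+1$ to this cell. They involve nine junctions and four walls. They form a multiplier $Y$ whose cost, for every $u$, is at most
$$
\Lambda_i=O_\epsilon(a^82^{-i}\ell+\rho^2),
$$
and $FY$ is a product of four cell factors at level $i+1$. For $i=i_*$, decouple the whole exponent of $F$ at cost $\Lambda_{i_*}=O_\epsilon(\rho^2)$. Then $FY$ is a product of univariate leaves.

Average $N_i=\lceil e^{\Lambda_i}L^{6/s}\rceil$ independent copies of $FY$, and replace their cell factors recursively and independently. This defines $\hat F$. Let $e_i$ be the least number such that $\mathbb E|\hat F-F|\le e_iF$ pointwise for all factors at level $i$. Lemma 6 and (8) give
$$
e_i\le4e_{i+1}+4L^{-3},\qquad e_{i_*}\le4L^{-3}.
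$$
Since $2^{i_*}\le L$, we obtain $e_0=O(1/L)$. At level zero, $\hat F$ has logarithmic size
$$
O(\log d)+\sum_i(\log N_i+O(1))=O_\epsilon(\beta a^8L+\log^3L).
$$
Substitute independent circuits of this kind for the cell leaves in the sweep. By (8), the expected $L^1$ error still tends to zero. The bound (9) increases by $O_\epsilon(\beta a^8L)+o(a^8L)$.

*Conclusion.* Choose an outcome with $L^1$ error $o(1)$ and normalize its root. Let $\beta\to0$ and then $\epsilon\to0$. This proves the upper bound in (3).

For (4), use straight walls and $N=\lceil\exp\{(1+2\epsilon)\xi^2\ell/2\}\rceil$, with $a^4$ in place of $a^8$ in $\Lambda_i$. All cell scopes are now nonrandom. Binarizing products in a fixed order gives a structured circuit, and the same count gives the exponent $(1+o(1))\gamma_\alpha\xi^2L$. ∎

## Appendix B. Lower-Bound Proofs

### B.1 Proof of Lemma 9

Call a node *large* if its scope has more than $\bar\alpha d$ coordinates. Call a large product *pivotal* if neither child is large. No leaf is large, all children of a large sum are large, and a product has at most one large child.

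By induction, each large node is a sum over the pivotal nodes at or below it. Each summand is the pivotal function times a nonnegative function of the remaining coordinates in the scope. At the root, a summand factors across the two child scopes of its pivotal node and their complement. All three parts have size at most $\bar\alpha d$. Discard summands of integral zero and normalize the others.

Now let the circuit be structured. Two pivotal scopes intersect, so they are nested, say $A\subseteq A'$. The set $A$ is larger than either child scope of $A'$. It therefore meets both and contains both, so $A=A'$. Two different splits of one set into two nonempty parts contain a pair of parts that are neither nested nor disjoint. Hence the splits also agree. ∎

### B.2 Proof of Lemma 10

We use the original, unrotated grid. Let $k$ be the greatest length of a triangular list. We may assume $k\le L-2$. We show that one color then contains all but $k(k+1)$ edges. This suffices, since it gives $k(k+1)\ge(1-\bar\alpha)d=\gamma_\alpha^2L(L-1)$ and hence $k\ge\gamma_\alpha L-2$.

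The vertical edges form an array with $L-1$ rows and $L$ columns. We use two observations.

(i) If neighboring edges in a row have different colors, the face between them has a switch at one of its bottom vertices. Such switches from distinct rows, listed from top to bottom, are triangular.

(ii) If a column is not monochromatic, two of its edges have different colors at a common vertex $v$. A horizontal edge at $v$ differs from at least one of them. So on each side of the column that contains faces, some face has a switch at $v$.

By (i), some row is monochromatic. Some column $j_0$ is also monochromatic. Otherwise (ii), applied to the left sides of columns $1,\dots,L-1$ in order, would give a list of length $L-1$. This row and column share an edge, so they have the same color $c$.

For $t\ge1$, let $J_t$ be the set of columns with at least $t$ edges not colored $c$. If $J_t$ is nonempty, choose $j_1\in J_t$ nearest to $j_0$. Columns $j_0$ and $j_1$ differ in at least $t$ rows. By (i), there is a triangular list of $t$ faces between these columns.

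The other columns of $J_t$ lie outside the interval between $j_0$ and $j_1$. None is monochromatic, since each meets the monochromatic row. Take them in order of distance from the interval. For each, append a switch from (ii) on the side facing the interval. Its vertex lies in a column untouched by earlier faces, so the list stays triangular. Thus $t+|J_t|-1\le k$.

Summing over $t$, at most $k(k+1)/2$ vertical edges are not colored $c$. By symmetry, there is a color $c'$ shared by all but $k(k+1)/2$ horizontal edges.

Suppose $c\ne c'$. At least $(L-1)^2-k(k+1)\ge k+1$ faces have right edge colored $c$ and bottom edge colored $c'$. Each has a switch at its bottom-right vertex. In row-major order these switches are triangular, a contradiction. ∎

### B.3 Proof of Lemma 11

Let $X$ have proxy $K$, and let $\mathsf P$ be a projection of rank $j$. Averaging the proxy bound over a Gaussian vector $t$ with covariance $(\tau/K)\mathsf P$ gives
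$$
\mathbb E_p\exp\{\tau|\mathsf PX|^2/(2K)\}\le(1-\tau)^{-j/2},\qquad0<\tau<1. \tag{10}
$$

Write $r=f\otimes g$ and put $\mathcal N=\{f>e^\Lambda p_A\}\cup\{g>e^\Lambda p_{E\setminus A}\}$. Then $p(\mathcal N)\le2e^{-\Lambda}$. Let $\tilde f$ and $\tilde g$ be $f$ and $g$ set to zero on their respective exceptional sets.

By (10) with $K=4$ and $\tau=1/2$, the $\tilde f$-mass of $\{|\mathsf PX|^2/16>\Lambda+j+x\}$ is at most $e^{-x}$. Since $\int\tilde f\le1$, integration gives
$$
\int|\mathsf PX|^2\tilde f\le16(\Lambda+j+1).
$$
This holds for every projection of rank $j$. The $j$th largest eigenvalue of $\Sigma=\int XX^\top\tilde f$ is therefore at most $16(2+\Lambda/j)$. The same holds for $\Sigma'=\int X'X'^\top\tilde g$.

Let $\mathsf P$ project onto the leading $\min\{j_0,k\}$ eigenvectors of $\Sigma$. The integral in the lemma equals
$$
\operatorname{tr}\{(I-\mathsf P)\Sigma(I-\mathsf P)\Sigma'\}\le\|(I-\mathsf P)\Sigma\|_{\rm F}\,\|\Sigma'\|_{\rm F}.
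$$
Now use $\sum_{j_0<j\le k}(2+\Lambda/j)^2=O(k+\Lambda^2/(j_0+1))$ for the first norm, and its case $j_0=0$ for the second. ∎

### B.4 The Lower Bounds in Theorem 3

Put $k=\lceil\gamma_\alpha L\rceil-2$ and fix a small $\epsilon>0$. Let $q$ be a circuit with $M$ nodes. For each component $r$ from Lemma 9, with parts $E_1,E_2,E_3$, choose a triangular list $(C_t,i_t,v_t)_{t\le k}$. In each of the two cases below, we construct an event that forces $\operatorname{TV}(p,q)\to1$.

We will apply Lemma 11 to vectors whose coordinates are centered, lie in $[-1,1]$, and depend on the readings of distinct faces. The four parity classes of faces are each vertex-disjoint. Hoeffding's lemma within the classes and Hölder's inequality across them show that such vectors have proxy $4$.

*Decomposable circuits.* Put $\Lambda=k\xi_-^4$ and suppose $\log M\le(\frac12-2\epsilon)\Lambda$. For a component $r$, let
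$$
H_r=\sum_{t\le k}h_{C_t}=a^4\sum_{t\le k}z_{C_t\cap E_{i_t}}\,z_{C_t\setminus E_{i_t}}.
$$
Both factors in each summand are centered under $p$, since they are supported on nonempty forests. Group the summands by $i_t$ and apply Lemma 11 to each group, with $A=E_{i_t}$ and $j_0=0$. This gives an event $\mathcal N_r$ with $p(\mathcal N_r)\le6e^{-\Lambda}$ and
$$
r(\{H_r>\epsilon\Lambda\}\setminus\mathcal N_r)=O\{\epsilon^{-2}a^8(k/\Lambda^2+1)\}=o(1), \tag{11}
$$
uniformly in $r$.

We next bound the lower tail of $H_r$ under $p$. Féray, Méliot and Nikeghbali (2016, Chapter 9) prove the following. If $k$ variables are bounded by $b$ and have a dependency graph of maximum degree $D$, the $j$th cumulant of their sum has absolute value at most $2^{j-1}j^{j-2}k(D+1)^{j-1}b^j$.

Joining faces that share a vertex gives a dependency graph with $D\le8$, and here $b=a^4$. For small $a$, the cumulant series converges in a disc of radius greater than one. Its terms of order at least three contribute $O(ka^{12})$ at $-1$. By (2), the mean of $H_r$ is $\sum_t\xi_{C_t}$, and its variance is $\sum_t\xi_{C_t}+O(ka^{12})$. Therefore
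$$
\log\mathbb E_pe^{-H_r}=-\tfrac12\sum_t\xi_{C_t}+O(ka^{12})\le-(\tfrac12-o(1))\Lambda .
$$

Let $\mathcal E=\bigcup_r(\mathcal N_r\cup\{H_r\le\epsilon\Lambda\})$. Markov's inequality and a union bound give
$$
p(\mathcal E)\le M\{6e^{-\Lambda}+e^{-(1/2-\epsilon-o(1))\Lambda}\}\to0.
$$
Averaging (11) over components gives $q(\mathcal E)\to1$. This proves the lower bound in (3).

*Structured circuits.* There is now one partition, and we use one list for all components. Put $\Lambda=k\kappa^4$, so that $\Lambda^2/k\to\infty$. Suppose $\log M\le(1-4\epsilon)\Lambda$. With $x_e=\phi(u_e)$, define
$$
X_t=x_{C_t\cap E_{i_t}},\qquad X'_t=x_{C_t\setminus E_{i_t}},\qquad\text{so that}\quad X_tX'_t=x_{C_t}.
$$
By (1), the signs have mass function $2^{-d}\sum_{F\text{ even}}\eta_Fx_F$. We need two properties of this law.

First, $X$ is uniform and independent of the vector of all face parities. Indeed, flipping every edge sign at $v_t$ preserves the law and all face parities. It flips $X_t$ and fixes $X_1,\dots,X_{t-1}$. These flips generate all sign changes of $X$.

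Second, each face parity has conditional mean $O(a^4)$ given all the others. The mass function depends only on the face parities, and all parity vectors have equally many preimages. Apply (6) with $t_e=\eta_ex_e$. The sign product along a closed walk is the product of the parities of the faces that it encloses an odd number of times. Only $O(j^23^j)$ walks of length $j$ enclose a given face. Changing that parity thus changes the log mass by $O(\sum_{j\ge4}j^2(3a)^j)=O(a^4)$.

For small $a$ and every $\lambda\in\mathbb R^k$, these properties give
$$
\mathbb E_pe^{\langle\lambda,X+X'\rangle}
=\mathbb E_p\prod_t\cosh\{\lambda_t(1+x_{C_t})\}
\le\prod_t\{1+(1+\epsilon)\sinh^2\lambda_t\}
\le e^{(1+\epsilon)|\lambda|^2}.
$$
The last step uses $1+(1+\epsilon)\sinh^2y\le(\cosh y)^{2(1+\epsilon)}$. So $X+X'$ has proxy $2(1+\epsilon)$.

For a projection $\mathsf P$ of rank $j$, we have $\langle X,\mathsf PX'\rangle\le|\mathsf P(X+X')|^2/4$. Taking $\tau=1-\epsilon^2$ in (10) yields
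$$
p(\langle X,\mathsf PX'\rangle\ge y)\le\epsilon^{-j}e^{-(1-\epsilon)y}. \tag{12}
$$

Fix $j_0\ge1$. For each component $r$, apply Lemma 11 to the three groups of coordinates determined by $i_t$. Let $\mathcal N_r$ be the union of the three events. Let $\mathsf P_r$ be the direct sum of the three projections, which has rank at most $3j_0$. Define
$$
\mathcal E=\{\langle X,X'\rangle\le(1-\epsilon)\Lambda\}\ \cup\ \bigcup_r\big(\mathcal N_r\cup\{\langle X,\mathsf P_rX'\rangle\ge(1-2\epsilon)\Lambda\}\big).
$$
Under $p$, the sum $\langle X,X'\rangle$ has mean at least $\Lambda$ and variance at most $9k$. Chebyshev's inequality and (12) give
$$
p(\mathcal E)\le\frac{9k}{\epsilon^2\Lambda^2}+M\{6e^{-\Lambda}+\epsilon^{-3j_0}e^{-(1-3\epsilon)\Lambda}\}\to0.
$$
Outside $\mathcal E$, we have $\langle X,(I-\mathsf P_r)X'\rangle>\epsilon\Lambda$ for every $r$. Lemma 11 and Markov's inequality give $r(\mathcal E^c)=O(\epsilon^{-2}j_0^{-1/2})+o(1)$, uniformly in $r$. Hence $\liminf\operatorname{TV}(p,q)\ge1-O(\epsilon^{-2}j_0^{-1/2})$. Since $j_0$ is arbitrary, this proves the lower bound in (4). ∎
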